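\documentclass[11pt]{elsarticle}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\nabla}
\newcommand{\eps}{\epsilon}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\ftil}{\widetilde{f}}
\newcommand{\qtil}{\widetilde{q}}

\begin{document}

\begin{frontmatter}

\title{Optimal Hessian estimation via robust gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

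\begin{abstract}
The problem of estimating the Hessian of a risk function from robust estimates of its gradient is studied. Ioannou, Pydi, and Loh observed that under Huber's $\eps$-contamination model, a finite difference of two robust gradients gives a Hessian-vector product with error $O(\eps^{1/4})$. For the full Hessian in dimension $p$, the optimal spectral-norm error from $N \ge p^2$ robust gradients is shown to be of order $\min\{1, \eps^{1/4}(1+p/\log N)^{1/4}\}$, and $2p$ gradients along a random orthonormal basis are shown to achieve $O((\eps p)^{1/4})$. Randomization is essential: for deterministic schemes with polynomially many gradients, the optimal rate is $(\eps p^2)^{1/4}$, up to logarithmic factors. Consequences for Newton's method are then derived. When $\eps = p^{-\nu}$, the optimal number of sequential iterations falls from order $\log(1/\eps)$ to $\log_2\log(1/\eps)+O(1)$ at $\nu=1$ for randomized algorithms, and at $\nu=2$ for deterministic ones. The lower bounds are first proved for worst-case gradient errors. Those for randomized algorithms are then realized by actual Huber contamination, using the Nash embedding theorem, so they hold for every way of aggregating the gradients of fresh samples.
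\end{abstract}

\end{frontmatter}

%%%%%

\section{Introduction}

A small fraction of corrupted observations can move an empirical risk minimizer arbitrarily far from its target. In Huber's model of such corruption~\cite{huber}, data are drawn from $(1-\eps)P+\eps Q$ with $Q$ arbitrary, and one wants the minimizer $\theta^* \in \R^p$ of the clean risk $\cR(\theta)=\E_{z\sim P}[\cL(\theta,z)]$. Prasad et al.~\cite{prasad} proposed running gradient descent with the average gradient replaced by a robust mean estimate $g(\theta)$. If the gradients have bounded covariance, $g(\theta)$ can be made accurate to $O(\sqrt{\eps})$ in any dimension. On a well-conditioned problem, $O(\log(1/\eps))$ iterations then locate $\theta^*$ to within $O(\sqrt{\eps})$.

Ioannou, Pydi, and Loh~\cite{ipl} introduced a robust Newton's method which needs only $O(\log\log(1/\eps))$ iterations, provided the Hessian can also be estimated. By applying a mean estimator to vectorized Hessians, they obtain a spectral-norm error of $O(p\sqrt{\eps\log p})$ in generalized linear models, so their general guarantee for these models requires $\eps \lesssim 1/(p^2\log p)$. They also suggest a second route, which uses no second derivatives of the loss. For a unit vector $v$, we have
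\begin{equation}
\label{EqnFD}
\left\|\frac{g(\theta+rv)-g(\theta)}{r}-\D^2\cR(\theta)v\right\|_2 \lesssim r+\frac{\sqrt{\eps}}{r},
\end{equation}
which is $O(\eps^{1/4})$ for the best $r$ and does not involve $p$. They ask whether a better Hessian estimator or a quasi-Newton method could improve the dependence on $p$, and which Hessian estimate leads to the fewest iterations.

In this paper, we answer both questions for methods that see the data only through robust gradients. The dimension-free bound~\eqref{EqnFD} does not extend to the whole Hessian unless exponentially many gradients are computed. With polynomially many, and ignoring logarithmic factors, the optimal error is
\begin{equation*}
(\eps p)^{1/4} \quad \text{for randomized algorithms,} \qquad (\eps p^2)^{1/4} \quad \text{for deterministic algorithms.}
\end{equation*}
Both rates are attained by central differences along an orthonormal basis, and the only difference is whether the basis is rotated at random. No deterministic choice of polynomially many points, however adaptive, can replace this rotation. The same two quantities are the best possible contraction factors per iteration. Thus, the range $\eps \ll p^{-2}$ in which Ioannou et al.\ obtain quadratic convergence coincides with the limit of deterministic gradient-based methods. Randomization extends the range to $\eps \ll p^{-1}$, and no further.

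\subsection{Related Work}

The tradeoff in inequality~\eqref{EqnFD}, and the factor $\sqrt{p}$ lost when a Hessian is assembled from coordinate differences, are classical~\cite{dennis}. Berahas et al.~\cite{bccs} compare upper bounds for deterministic and randomized difference schemes under bounded noise; see also the recent survey~\cite{bcs}. Random orthogonal directions have been used in zeroth-order optimization~\cite{kozak,feng}, and Shamir~\cite{shamir} used concentration on the sphere to control two-point gradient estimates. Our upper bound applies the same principle on the rotation group. Spectral-norm Hessian estimates from function values appear in Loginov et al.~\cite{loginov}, for centered noise. The errors of robust gradients are biases, which do not average out.

The closest work is that of Jin et al.~\cite{jin}, who find approximate local minima from uniformly perturbed function values or gradients. Balancing bias against noise in their Gaussian smoothing already gives the factor $p^{1/4}$ for the exact smoothed Hessian. Their lower bound, which concerns local minima and function values, hides a random direction, as does that of Singer and Vondr\'ak~\cite{singer}. Our randomized lower bound uses the same device. Yin et al.~\cite{yin} show that gradient errors of size $\beta$ can conceal curvature of order $\sqrt{\beta}$. To our knowledge, the attainment of $p^{1/4}$ with $2p$ queries, the sharp dependence on the number of queries, and the separation from deterministic algorithms are new. The separation is reminiscent of the one for volume computation~\cite{barany,dfk}. Its proof blends local quadratics in the manner of Whitney~\cite{whitney}, using Shepard's inverse-distance weights~\cite{shepard}. Partitions of unity whose cost is logarithmic in the number of points are familiar from Lipschitz extension~\cite{leenaor}.

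Our iteration lower bounds reveal one hidden direction per round, following Nemirovski~\cite{nemirovski} and Woodworth and Srebro~\cite{woodworth}. A doubly logarithmic lower bound for sequential second-order methods is due to Arjevani et al.~\cite{arjevani}. Finally, indistinguishability arguments for Huber's model are developed by Chen et al.~\cite{chen}, and the link between Gaussian fields and Riemannian metrics that we use is standard~\cite{adler}.

\subsection{Outline}

Section~\ref{SecBackground} defines the oracle and contamination models. Section~\ref{SecHessian} presents the Hessian estimator and the two lower bounds. Section~\ref{SecNewton} determines the optimal number of iterations, and Section~\ref{SecHuber} transfers the results to Huber's model. Section~\ref{SecDiscussion} lists what remains open. Proofs are given in the appendices.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may vary between occurrences, and $\lesssim$ and $\asymp$ hide such constants. We assume throughout that $p$ exceeds a universal constant. ``Smooth'' means $C^\infty$, and $\partial^m$ denotes the $m^{\text{th}}$ derivative along an arbitrary unit vector. By polarization, a uniform bound $|\partial^3 h|\le A$ implies that $\D^2 h$ is $CA$-Lipschitz.

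%%%%%

\section{Background}
\label{SecBackground}

Let $\cF$ be the class of twice-differentiable functions $f:\R^p\to\R$ satisfying
\begin{equation*}
\tfrac12 I\preceq \D^2 f(\theta)\preceq \tfrac32 I, \qquad \|\D^2f(\theta)-\D^2f(\theta')\|_2\le\|\theta-\theta'\|_2 \qquad \text{for all } \theta,\theta',
\end{equation*}
whose minimizer obeys $\|\theta^*\|_2\le1$. These are the regularity conditions of Ioannou et al.~\cite[Section 3.1]{ipl}, with the constants normalized. Rescaling to $(m^3/L^2)f(L\theta/m)$ gives curvature of order $m$ and an $L$-Lipschitz Hessian. A Hessian error of $\min\{1,x\sqrt{\beta}\}$ below then becomes $\min\{m,x\sqrt{L\beta}\}$.

\subsection{Robust Gradient Oracles}

\begin{definition}
\label{DefOracle}
A map $g:\R^p\to\R^p$ is a \emph{$\beta$-accurate oracle} for $f$ if $\|g(\theta)-\D f(\theta)\|_2\le\beta$ for all $\theta$. An \emph{instance} is such a pair $(f,g)$ with $f\in\cF$. The instance is \emph{conservative} if $f$ is smooth and $g=\D\ftil$ for a smooth function $\ftil$.
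\end{definition}

The robust gradient estimators of~\cite{prasad,ipl} are allowed an error of $\alpha\|\theta-\theta^*\|_2+\beta$. Our lower bounds take $\alpha=0$, so they hold for every $\alpha \ge 0$. Our upper bounds use accuracy only at the queried points, so on a bounded region the first term can be absorbed into $\beta$. They also allow the errors to depend on the algorithm's random choices.

\begin{definition}
An \emph{algorithm with $N$ queries and $T$ rounds} submits $T$ successive batches of points to the oracle, with at most $N$ points in total. Each batch may depend on all earlier answers. Computation is unrestricted, and the algorithm may be randomized unless it is called deterministic. When $T$ is not mentioned, it is arbitrary.
\end{definition}

This covers finite-difference and quasi-Newton approximations of the Hessian. A gradient step or a finite-difference Newton step takes one round, as does each inner step of a conjugate gradient solver based on inequality~\eqref{EqnFD}.

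\subsection{Huber's $\eps$-Contamination Model}

To allow general losses, we identify a data point $z$ with its loss function, so that $\cL(\theta,z)=z(\theta)$ for a smooth $z:\R^p\to\R$. Let $\cP$ be the set of distributions $P$ such that $\cR=\E_P[z]$ belongs to $\cF$ and, for every $\theta$, the vector $\D z(\theta)$ has mean $\D\cR(\theta)$ and covariance at most $I$.

Given i.i.d.\ samples $z_1,\dots,z_n$ from $(1-\eps)P+\eps Q$, a \emph{sample-splitting algorithm} chooses one point $\theta_i$ for each sample and observes $\D z_i(\theta_i)$. The points are chosen adaptively, in rounds, and may be repeated. The observed gradients may be processed in any way. Such an algorithm can implement an oracle with $\beta\asymp\sqrt{\eps}$:

\begin{lemma}[\cite{lugosi,dkp}]
\label{LemMean}
Let $\eps\le c$. From $\lceil p/\eps\rceil$ i.i.d.\ draws of an $\eps$-contaminated distribution on $\R^p$ whose clean part has covariance at most $I$, one can compute in polynomial time a vector within $C\sqrt{\eps}$ of the clean mean, with probability at least $1-2e^{-p}$.
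\end{lemma}

Indeed, the cited results give error $O(\sqrt{\eps'}+\sqrt{(p+\log(1/\delta))/n})$ with probability $1-\delta$ when a fraction $\eps'$ of $n$ points is corrupted, provided $\eps'$ and $\log(1/\delta)/n$ are small. The estimator of~\cite{dkp} runs in polynomial time. We take $\delta=e^{-p}$, and a Chernoff bound gives $\eps'\le3\eps$ with probability at least $1-e^{-p}$.

%%%%%

\section{Robust Hessian Estimation}
\label{SecHessian}

We begin with the estimator. In its simplest form, it draws a random orthonormal basis $u_1,\dots,u_p$ and returns the symmetric part of
\begin{equation}
\label{EqnSimple}
\sum_{j=1}^p\frac{g(\theta+ru_j)-g(\theta-ru_j)}{2r}\,u_j^T.
\end{equation}

To make use of more queries, we take nets in blocks of coordinates, as in Kochol's approximation of the ball by polytopes~\cite{kochol}. Fix $k\in\{1,\dots,p\}$, and split the coordinates into $J=\lceil p/k\rceil$ blocks of size at most $k$, spanning subspaces $V_1,\dots,V_J$. Let $\cN_j$ be a set of at most $5^k$ unit vectors in $V_j$ such that
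\begin{equation}
\label{EqnNet}
\max_{u\in\cN_j}|w^Tu|\ge\tfrac12\|w\|_2\qquad\text{for all }w\in V_j.
\end{equation}
A $\frac12$-net of the unit sphere of $V_j$ will do, and for $k=1$ we take $\cN_j=\{e_j\}$. On arrays $y=(y_u)$ of vectors in $\R^p$ indexed by $\cN=\bigcup_j\cN_j$, define the norm
\begin{equation*}
\|y\|_{\cN}:=\sup_{\|a\|_2=1}\Big(\sum_{j=1}^J\max_{u\in\cN_j}(a^Ty_u)^2\Big)^{1/2}.
\end{equation*}
The estimator is given in Algorithm~\ref{AlgHess}. For $k=1$, the minimizer in line 3 is the matrix~\eqref{EqnSimple}. For $k>1$, we make no claim about the cost of computing it.

\begin{algorithm}[h]
\caption{Rotated Finite-Difference Hessian Estimator}
\label{AlgHess}
\begin{algorithmic}[1]
\Require Oracle $g$, Point $\theta$, Increment $r$, Block size $k$
\State Draw $U$ uniformly from the rotation group $SO(p)$
\State Compute $y_u=\big(g(\theta+rUu)-g(\theta-rUu)\big)/(2r)$ for all $u\in\cN$
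\State Find $\widetilde H\in\arg\min_{A\in\R^{p\times p}}\|(y_u-AUu)_u\|_{\cN}$
\State \Return $\Hhat=(\widetilde H+\widetilde H^T)/2$
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bounds}

\begin{theorem}
\label{ThmUpper}
Suppose $\D^2f$ is $L$-Lipschitz and $g$ is $\beta$-accurate. Algorithm~\ref{AlgHess} uses one round of at most $2p\cdot5^k$ queries, and exactly $2p$ queries if $k=1$.
\begin{itemize}
\item[(a)] If $r=\sqrt{\beta/L}\,(p/k)^{1/4}$, then with probability at least $1-e^{-p}$,
\begin{equation*}
\|\Hhat-\D^2f(\theta)\|_2\le C\sqrt{L\beta}\,(p/k)^{1/4}.
\end{equation*}
\item[(b)] If $U$ is replaced by $I$ and $r=\sqrt{\beta/L}$, then $\|\Hhat-\D^2f(\theta)\|_2\le C\sqrt{L\beta}\,(p/k)^{1/2}$.
\end{itemize}
\end{theorem}

The proof is in \ref{AppUpper}. Each difference quotient has a truncation error of order $Lr$ and a noise error of order $\beta/r$. Along a fixed basis, errors of either kind can line up and cost a factor of $\sqrt{p}$. The noise can still do so after a random rotation. The truncation errors cannot, because they come from a function that was fixed before the rotation was drawn. This permits a larger increment.

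\subsection{Lower Bounds}

The next result, proved in \ref{AppRand}, shows that part (a) cannot be improved.

\begin{theorem}
\label{ThmRand}
For every algorithm with $N\ge2$ queries, there is a conservative instance on which its output satisfies, with probability at least $\frac13$,
\begin{equation*}
\|\Hhat-\D^2f(0)\|_2\ge c\min\left\{1,\ \sqrt{\beta}\left(1+\frac{p}{\log N}\right)^{1/4}\right\}.
\end{equation*}
\end{theorem}

\begin{remark}
If $N\ge p^2$, we may take $k\asymp\min\{p,\log N\}$ in Theorem~\ref{ThmUpper}(a). Since the estimate $\Hhat=I$ has error at most $\frac12$ on $\cF$, the bound of Theorem~\ref{ThmRand} is sharp up to a constant factor for all $N \ge p^2$ and all $\beta$. In particular, the dimension-free error $O(\sqrt{\beta})$ of inequality~\eqref{EqnFD} requires $e^{\Omega(p)}$ queries for the full Hessian when $\beta$ is small.
\end{remark}

We now turn to deterministic algorithms. One might expect a large, well-spread set of query points to imitate a random basis. The following theorem shows that it does not.

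\begin{theorem}
\label{ThmDet}
For every deterministic algorithm with $N\ge2$ queries, there is an instance on which
\begin{equation*}
\|\Hhat-\D^2f(0)\|_2\ge c\min\left\{1,\ \frac{\sqrt{\beta p}}{\log^{5/2}N}\right\}.
\end{equation*}
\end{theorem}

Thus, ordinary coordinate differences are optimal, up to logarithmic factors, among deterministic schemes with polynomially many queries. When $\beta\sqrt{p}\le c$, a deterministic scheme needs $\exp(\Omega(p^{1/10}))$ queries to match the guarantee of $2p$ random ones.

The proof, given in \ref{AppDet}, rests on an interpolation lemma. It produces a function whose Hessian is close to a prescribed matrix everywhere, but whose gradient nearly vanishes on a prescribed finite set. No separation between the points is assumed, and the dimension does not enter.

\begin{lemma}
\label{LemInterp}
Let $X\subseteq\R^p$ be finite and nonempty, let $K\ge1+\log_2|X|$, and let $D$ be a symmetric matrix with $\|D(x-x')\|_2\le\delta\|x-x'\|_2$ for all $x,x'\in X$. For every $s>0$, there is a smooth function $W:\R^p\to\R$ such that
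\begin{itemize}
\item[(i)] $\|\D W(x)\|_2\le C_1K\delta s$ for all $x\in X$;
\item[(ii)] $\|\D^2W(\theta)-D\|_2\le C_1K^2\delta$ for all $\theta\in\R^p$;
\item[(iii)] $\D^2W$ is $(C_1K^3\delta/s)$-Lipschitz.
\end{itemize}
Here, $C_1\ge1$ is a universal constant.
\end{lemma}

Lemma~\ref{LemInterp} is proved in \ref{AppInterp}. We apply it to $D=\lambda aa^T$, where $a$ is nearly orthogonal to all differences of query points. Then $\delta$ is smaller than $\|D\|_2$ by a factor of order $\sqrt{p/\log N}$.

%%%%%

\section{Application to Newton's Method}
\label{SecNewton}

We first record what the estimator gives when used in robust Newton's method. The argument is the usual one for inexact Newton iterations, and appears in \ref{AppNewtonUpper}.

\begin{proposition}
\label{PropNewton}
Let $(f,g)$ be an instance with $\beta\le\frac1{200}$. Set $\theta_0=0$ and $\theta_{t+1}=\theta_t-H_t^{-1}g(\theta_t)$. Suppose $H_t=I$ for $t\le3$, and that for $t\ge4$, the matrix $H_t$ is symmetric with $\|H_t-\D^2f(\theta_t)\|_2\le\eta\le\frac1{24}$. Then for $t\ge4$,
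\begin{equation}
\label{EqnRecursion}
\|\theta_{t+1}-\theta^*\|_2\le2\|\theta_t-\theta^*\|_2^2+4\eta\|\theta_t-\theta^*\|_2+4\beta,
\end{equation}
and $\|\theta_T-\theta^*\|_2\le12\beta$ whenever
\begin{equation*}
T\ge5+\log_2\log_2\frac1\beta+\frac{\log(1/\beta)}{\log(1/(12\eta))}.
\end{equation*}
\end{proposition}

By Theorem~\ref{ThmUpper}, one round of $2p+1$ queries per iteration gives $\eta=C\sqrt{\beta}\,p^{1/4}$ with probability at least $1-Te^{-p}$, or $\eta=C\sqrt{\beta p}$ deterministically. Note that the Hessian error affects the number of iterations, but not the final accuracy.

Theorems~\ref{ThmRand} and~\ref{ThmDet} leave open the possibility that a method converges faster without ever forming an accurate Hessian. The next theorem, proved in \ref{AppNewtonLower}, excludes this.

\begin{theorem}
\label{ThmRounds}
Consider an algorithm with $N\ge p$ queries and $1\le T\le p/2$ rounds that outputs $\widehat\theta$. In each of the following cases, there is an instance on which the stated bound holds with probability at least $\frac13$.
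\begin{itemize}
\item[(a)] For any algorithm,
\begin{equation*}
\|\widehat\theta-\theta^*\|_2\ge(c\Lambda)^{T+1},\qquad\text{where }\Lambda=\min\left\{1,\ \sqrt{\beta}\Big(\frac{p}{T\log N}\Big)^{1/4}\right\}.
\end{equation*}
\item[(b)] If the algorithm is deterministic and $T\log^{5/2}N\le c\sqrt{p}$, then
\begin{equation*}
\|\widehat\theta-\theta^*\|_2\ge(c\Lambda)^{T+1},\qquad\text{where }\Lambda=\min\left\{1,\ \frac{\sqrt{\beta p}}{T\log^{5/2}N}\right\}.
\end{equation*}
\item[(c)] If $N\le e^{p/4}$, then $\|\widehat\theta-\theta^*\|_2\ge c^{2^T}$, even with $g=\D f$.
\end{itemize}
In cases (a) and (c), the instance is conservative.
\end{theorem}

Parts (a) and (b) match the linear term of inequality~\eqref{EqnRecursion}, up to powers of $T$ and $\log N$ in the contraction factor. Part (c) matches the quadratic term. Combining these results gives two sharp thresholds.

\begin{corollary}
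\label{CorRounds}
Fix $\nu>0$ and $b>1$, and let $\eps=p^{-\nu}$ and $\beta=\sqrt{\eps}$. Let $T_{\mathrm{rand}}$ be the least number of rounds in which an algorithm with $p^b$ queries can guarantee $\|\widehat\theta-\theta^*\|_2\le12\sqrt{\eps}$ with probability $\frac34$ on every instance. Define $T_{\mathrm{det}}$ in the same way for deterministic algorithms. As $p\to\infty$,
\begin{equation*}
T_{\mathrm{rand}}=\begin{cases}\Theta(\log\frac1\eps),&\nu<1,\\[2pt] \log_2\log\frac1\eps+O(1),&\nu>1,\end{cases}
\qquad
T_{\mathrm{det}}=\begin{cases}\Theta(\log\frac1\eps),&\nu<2,\\[2pt] \log_2\log\frac1\eps+O(1),&\nu>2,\end{cases}
\end{equation*}
with implied constants depending on $\nu$ and $b$. The same holds if the target accuracy is relaxed to $\eps^{1/4}$.
\end{corollary}

\begin{remark}
For $\nu<1$, robust gradient descent already uses the optimal order of rounds, with one query in each. For $\nu>1$, Newton's method with the estimate~\eqref{EqnSimple} is optimal up to an additive constant. For $1<\nu<2$, randomization reduces the number of rounds exponentially.
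\end{remark}

%%%%%

\section{Application to Huber Contamination}
\label{SecHuber}

So far, the gradient errors have been chosen by an adversary. One could hope that the errors of a well-designed robust mean estimator are more benign. The following lemma shows that contamination can impose any conservative oracle with $\beta\asymp\sqrt{\eps}$ on all estimators at once.

\begin{lemma}
\label{LemNash}
Let $0<\eps<\frac12$, and let $(f,\D\ftil)$ be a conservative instance with $\beta=\sqrt{\eps}/4$. There exist $P\in\cP$ with risk $f$, and a distribution $Q$, such that for $z\sim(1-\eps)P+\eps Q$ and every $\theta$,
\begin{equation*}
\D z(\theta)-\D\ftil(\theta)\ \sim\ (1-2\eps)\,\delta_0+2\eps\,N(0,\sigma^2I),
\end{equation*}
where $\delta_0$ is the point mass at zero and $\sigma$ depends only on $\eps$.
\end{lemma}

We then have the following result. Both statements are proved in \ref{AppHuber}.

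\begin{theorem}
\label{ThmHuber}
Let $0<\eps\le c$, and consider sample-splitting algorithms with $n\ge2$ samples from $(1-\eps)P+\eps Q$, in the worst case over $P\in\cP$ and $Q$.
\begin{itemize}
\item[(a)] If $(p^2/\eps)^2\le n\le e^{p/2}$, the smallest bound on $\|\Hhat-\D^2\cR(0)\|_2$ that can be guaranteed with probability $\frac34$ is of order
\begin{equation*}
\min\left\{1,\ \Big(\frac{\eps p}{\log n}\Big)^{1/4}\right\}.
\end{equation*}
The lower bound holds for every $n$. An error of $C(\eps p)^{1/4}$ is attained in polynomial time as soon as $n\ge4p^2/\eps$.
\item[(b)] If the points $\theta_i$ are confined to a nonrandom set of $N\ge2$ points, then for every $n$, the error is at least $c\min\{1,(\eps p^2)^{1/4}/\log^{5/2}N\}$ with probability at least $\frac13$.
\item[(c)] Parts (a) and (c) of Theorem~\ref{ThmRounds} hold for these algorithms, with $N=n$ and $\beta=\sqrt{\eps}$.
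\end{itemize}
\end{theorem}

\begin{remark}
Lemma~\ref{LemMean}, Theorem~\ref{ThmUpper}, and Proposition~\ref{PropNewton} give a polynomial-time robust Newton's method with error $O(\sqrt{\eps})$ for every $P\in\cP$, whenever $\eps\le c/p$. It uses $O(p^2/\eps)$ samples per iteration, and $O(\log\log(1/\eps))$ iterations when $\eps=p^{-\nu}$ with $\nu>1$. It requires no moment condition on the Hessian of the loss. In comparison, Theorem 3 of Ioannou et al.~\cite{ipl} treats generalized linear models, requires $\eps\lesssim1/(p^2\log p)$, and has error $O(p\sqrt{\eps\log p})$. Robust gradient descent also attains $O(\sqrt{\eps})$, so the gain over that method lies in the number of sequential iterations.
\end{remark}

%%%%%

\section{Discussion}
\label{SecDiscussion}

We have determined how accurately robust gradients can recover a Hessian, and how far they can accelerate robust gradient descent. The randomized Hessian rate is sharp up to constants. The deterministic rate is not: for $p^2\le N\le e^p$, the bounds of Theorems~\ref{ThmUpper}(b) and~\ref{ThmDet} differ by a factor of up to $\log^2N$. Corollary~\ref{CorRounds} also omits the boundary cases $\nu=1$ and $\nu=2$.

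Our lower bounds concern general smooth risks and access through gradients. The hard risks are not generalized linear models. Theorem~\ref{ThmHuber} also does not cover algorithms that use per-sample Hessians, or that evaluate one sample at several points, for instance by taking differences before aggregating. It would be interesting to know how much such access helps when only the covariance of the gradients is controlled.

Finally, Ioannou et al.~\cite{ipl} conjecture that a robust conjugate gradient method converges quadratically in its outer iterations. We do not settle this conjecture. Each inner step is a round in our model, however, so Corollary~\ref{CorRounds} shows that for $\nu<1$, any such scheme that relies only on the accuracy of its gradients needs $\Omega(\log(1/\eps))$ sequential steps in total.

%%%%%

\appendix

\section{Proofs about Hessian Estimation}

We use two standard concentration inequalities. First, if $a$ is uniform on the unit sphere of a $d$-dimensional subspace, then for fixed $\theta$ and $\gamma>0$, we have~\cite{ball}
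\begin{equation}
\label{EqnCap}
\Prob\big(|a^T\theta|>\gamma\|\theta\|_2\big)\le2e^{-d\gamma^2/2}.
\end{equation}
The probability is zero if $\gamma\ge1$. Second, if $U$ is uniform on $SO(p)$ and $F$ is $A$-Lipschitz in the Frobenius norm, then~\cite[Theorem 5.2.7]{vershynin}
\begin{equation}
\label{EqnSO}
\Prob\big(|F(U)-\E F(U)|>tA\big)\le2e^{-cpt^2}.
\end{equation}
We also fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $m\le3$, we have $|\partial^m\chi(\|\theta\|_2/r)|\le Cr^{-m}$, because $|\partial^m\|\theta\|_2|\le C\|\theta\|_2^{1-m}$ away from the origin.

\subsection{Proof of Theorem~\ref{ThmUpper}}
\label{AppUpper}

Assume without loss of generality that $\theta=0$, and let $H=\D^2f(0)$. Let $\Pi_j$ be the projection onto $V_j$. By property~\eqref{EqnNet}, every matrix $A$ satisfies
\begin{equation*}
\|(AUu)_u\|_{\cN}\ge\frac12\sup_{\|a\|_2=1}\Big(\sum_j\|\Pi_jU^TA^Ta\|_2^2\Big)^{1/2}=\frac12\|A\|_2.
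\end{equation*}
Take $A=\widetilde H-H$. The triangle inequality and the minimality of $\widetilde H$ give
\begin{equation*}
\|\Hhat-H\|_2\le\|\widetilde H-H\|_2\le4\|(y_u-HUu)_u\|_{\cN}.
\end{equation*}
Define the truncation error
\begin{equation*}
e(v):=\frac{\D f(rv)-\D f(-rv)}{2r}-Hv.
\end{equation*}
Each vector $y_u-HUu$ is within $\beta/r$ of $e(Uu)$. Hence, whatever the oracle's errors are,
\begin{equation}
\label{EqnSplit}
\|\Hhat-H\|_2\le4\|(e(Uu))_u\|_{\cN}+\frac{4\beta\sqrt{J}}{r}.
\end{equation}
The map $e$ is odd. Its Jacobian $\frac12(\D^2f(rv)+\D^2f(-rv))-H$ has norm at most $Lr$ on the unit ball, so $e$ is $Lr$-Lipschitz there. In particular, $\|(e(Uu))_u\|_{\cN}\le Lr\sqrt{J}$ for every $U$. Since $J\le2p/k$, this proves part (b).

For part (a), fix a unit vector $a$ and set
\begin{equation*}
F_a(U):=\Big(\sum_j\max_{u\in\cN_j}\big(a^Te(Uu)\big)^2\Big)^{1/2}.
\end{equation*}
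Each variable $a^Te(Uu)$ has mean zero, because $e$ is odd and $Uu$ is uniform on the sphere. By inequality~\eqref{EqnSO}, it is sub-Gaussian with parameter $CLr/\sqrt{p}$. The expected maximum of the squares of $5^k$ such variables is at most $CkL^2r^2/p$. Summing over the $J$ blocks gives $\E F_a(U)\le CLr$. Moreover,
\begin{equation*}
|F_a(U)-F_a(U')|\le Lr\Big(\sum_j\|(U-U')\Pi_j\|_F^2\Big)^{1/2}=Lr\|U-U'\|_F.
\end{equation*}
A second application of inequality~\eqref{EqnSO} shows that $F_a(U)\le CLr$ with probability at least $1-e^{-3p}$.

The map $a\mapsto F_a(U)$ is a seminorm, so its supremum over the unit sphere is at most twice its maximum over a $\frac12$-net of size $5^p$. A union bound gives $\|(e(Uu))_u\|_{\cN}\le CLr$ with probability at least $1-e^{-p}$. Inequality~\eqref{EqnSplit} then becomes $\|\Hhat-H\|_2\le C(Lr+\beta\sqrt{p/k}/r)$, and the choice of $r$ completes the proof. \qed

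\subsection{Proof of Theorem~\ref{ThmRand}}
\label{AppRand}

We state the construction in a form that will also serve for Theorem~\ref{ThmRounds}.

\begin{lemma}
\label{LemHide}
There is a universal constant $C_0\ge1$ with the following property. Let $b_1,\dots,b_T\in\R^p$ satisfy $B:=\sum_jb_jb_j^T\preceq I$. Let $\lambda>0$ and $\gamma\in(0,1]$, and set $r=C_0\lambda$ and $\tau=2\gamma r$. Define
\begin{equation*}
q(\theta):=\frac\lambda2\,\chi\Big(\frac{\|\theta\|_2}{r}\Big)\theta^TB\theta,\qquad
\qtil_j(\theta):=\frac\lambda2\,\chi\Big(\frac{\|\theta\|_2}{r}\Big)(b_j^T\theta)^2\Big(1-\chi\Big(\frac{b_j^T\theta}{\tau}\Big)\Big).
\end{equation*}
Then:
\begin{itemize}
\item[(i)] $\|\D^2q\|_2\le C_0\lambda$ everywhere, $\D^2q$ is $1$-Lipschitz, and $\D q(\theta)=\lambda B\theta$ for $\|\theta\|_2\le r$;
\item[(ii)] $\|\D q-\sum_j\D\qtil_j\|_2\le C\lambda^2\gamma\sqrt{T}$ everywhere;
\item[(iii)] $\D\qtil_j(\theta)=0$ whenever $|b_j^T\theta|\le\gamma\|\theta\|_2$.
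\end{itemize}
\end{lemma}

\begin{proof}
The function $q$ vanishes for $\|\theta\|_2\ge2r$, and the Leibniz rule gives $|\partial^mq|\le C\lambda r^{2-m}$ for $m\le3$, with $C$ independent of $r$. This proves (i) for large enough $C_0$.

For (ii), write $q-\sum_j\qtil_j=\lambda\chi(\|\theta\|_2/r)\sum_jh(b_j^T\theta)$, where $h(t)=\frac12t^2\chi(t/\tau)$. We have $|h'(t)|\le C\tau$ and $|h(t)|\le\tau|t|$. Since $B\preceq I$, it follows that for $\|\theta\|_2\le2r$,
\begin{equation*}
\Big\|\sum_jh'(b_j^T\theta)b_j\Big\|_2\le C\tau\sqrt{T},\qquad\sum_j|h(b_j^T\theta)|\le2r\tau\sqrt{T}.
\end{equation*}
The gradient therefore has norm at most $C\lambda\tau\sqrt{T}$, which is the stated bound.

For (iii), either $\|\theta\|_2\ge2r$ or $|b_j^T\theta|\le\tau$. In each case, one of the factors of $\qtil_j$ vanishes at $\theta$ together with its gradient.
\end{proof}

All of our randomized lower bounds end with the same \emph{sign argument}. The instance is drawn at random, and one of its parameters is an independent uniform sign $\omega$. We find an event of probability at least $0.99$, not involving $\omega$, on which the algorithm's output is the same for both signs. If the two targets are at least $2d$ apart, the error is at least $d$ with probability at least $0.49$. By averaging, this holds with probability at least $\frac13$ on some fixed instance.

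To prove the theorem, let $a$ be uniform on the unit sphere of $\R^p$. Apply Lemma~\ref{LemHide} with $T=1$, $b_1=a$, and
\begin{equation*}
\gamma=\min\Big\{1,\ C\sqrt{\frac{\log N}{p}}\Big\},\qquad\lambda=c\min\Big\{1,\ \sqrt{\beta/\gamma}\Big\}.
\end{equation*}
Set $f=\frac12\|\theta\|_2^2+\omega q$ and $\ftil=\frac12\|\theta\|_2^2+\omega\qtil_1$. For small enough $c$, parts (i) and (ii) show that $(f,\D\ftil)$ is a conservative instance, with $\theta^*=0$.

Consider the run of the algorithm on the oracle $\theta\mapsto\theta$. Its queries are independent of $a$. By inequality~\eqref{EqnCap} and a union bound, with probability at least $0.99$ they all satisfy $|a^T\theta|\le\gamma\|\theta\|_2$. On this event, part (iii) shows that the run on $\D\ftil$ is identical, for both signs. The two Hessians at the origin are $I\pm\lambda aa^T$, so the sign argument gives an error of at least $\lambda$. \qed

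\subsection{Proof of Lemma~\ref{LemInterp}}
\label{AppInterp}

For $x\in X$, define
\begin{equation*}
w_x(\theta):=s^2+\|\theta-x\|_2^2,\qquad\pi_x:=\frac{w_x^{-K}}{\sum_{x'\in X}w_{x'}^{-K}},\qquad P_x(\theta):=\frac12(\theta-x)^TD(\theta-x),
\end{equation*}
and let $W:=\sum_{x\in X}\pi_xP_x$. Fix a point $\theta$, at which all quantities below are evaluated. Let $x_0\in X$ be nearest to $\theta$, and set $\rho^2=w_{x_0}(\theta)$. Then $w_x\ge\rho^2\ge s^2$ for all $x$.

We first show that the weights are localized. Since $\pi_x\le(\rho^2/w_x)^K$, every term with $w_x>2\rho^2$ satisfies $\pi_xw_x\le2^{1-K}\rho^2\le\rho^2/|X|$. Hence,
\begin{equation}
\label{EqnLocal}
\sum_x\pi_xw_x\le3\rho^2.
\end{equation}

Next, we bound the derivatives of the weights. We have $|\partial w_x|\le2\sqrt{w_x}$, $\partial^2w_x=2$, and $\partial^3w_x=0$. The chain rule then gives $|\partial^m(w_x^{-K})|\le C(K/\rho)^mw_x^{-K}$ for $m\le3$. By summation, $Z=\sum_xw_x^{-K}$ satisfies $|\partial^mZ|\le C(K/\rho)^mZ$, and therefore $|\partial^m(1/Z)|\le C(K/\rho)^m/Z$. By the Leibniz rule,
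\begin{equation}
\label{EqnWeights}
|\partial^m\pi_x|\le C(K/\rho)^m\pi_x,\qquad0\le m\le3.
\end{equation}

Since the weights sum to one, we may write $W-P_{x_0}=\sum_x\pi_x\ell_x$, where
\begin{equation*}
\ell_x(\theta):=P_x(\theta)-P_{x_0}(\theta)=(x_0-x)^TD\Big(\theta-\frac{x+x_0}{2}\Big)
\end{equation*}
is affine. Both $x$ and $x_0$ lie within $\sqrt{w_x}$ of $\theta$, so the hypothesis on $D$ gives
\begin{equation*}
|\ell_x|\le2\delta w_x,\qquad|\partial\ell_x|\le2\delta\sqrt{w_x}\le2\delta w_x/\rho.
\end{equation*}
Now $\partial^m(\pi_x\ell_x)=\ell_x\,\partial^m\pi_x+m\,\partial\ell_x\,\partial^{m-1}\pi_x$. Combining this with inequalities~\eqref{EqnLocal} and~\eqref{EqnWeights}, we obtain
\begin{equation*}
|\partial^m(W-P_{x_0})|\le C\delta(K/\rho)^m\sum_x\pi_xw_x\le C\delta K^m\rho^{2-m},\qquad m=1,2,3.
\end{equation*}
If $\theta\in X$, then $x_0=\theta$, $\rho=s$, and $\D P_{x_0}(\theta)=0$, so the case $m=1$ gives (i). The case $m=2$ gives (ii), because $\D^2P_{x_0}=D$. The case $m=3$ gives (iii), because $\rho\ge s$. \qed

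\subsection{Proof of Theorem~\ref{ThmDet}}
\label{AppDet}

Set
\begin{equation}
\label{EqnKGamma}
K=1+\log_2(2N),\qquad\gamma=4\sqrt{K/p}.
\end{equation}
Call a unit vector $a$ \emph{hidden from $X$} if $|a^T(x-x')|\le\gamma\|x-x'\|_2$ for all $x,x'\in X$. If $|X|\le2N$, every subspace of dimension at least $p/2$ contains such a vector. Indeed, by inequality~\eqref{EqnCap}, a uniformly random one fails with probability at most $4N^2e^{-4K}<1$.

We claim that for every set $X$ of at most $N$ points, there are smooth $f^+,f^-\in\cF$ with
\begin{equation}
\label{EqnPair}
\max_{x\in X}\|\D f^\pm(x)-x\|_2\le\beta,\qquad\|\D^2f^+(0)-\D^2f^-(0)\|_2\ge c\min\Big\{1,\frac{\sqrt{\beta p}}{K^{5/2}}\Big\}.
\end{equation}
The theorem follows by taking $X$ to be the set of queries made against the oracle $\theta\mapsto\theta$. The oracle equal to $\theta$ on $X$ and to $\D f^\pm$ elsewhere is $\beta$-accurate for $f^\pm$, and the algorithm returns the same matrix in both cases.

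To prove the claim, suppose first that $C_1K^2\gamma\le\frac12$. Add the origin to $X$, and let $a$ be hidden from $X$. Apply Lemma~\ref{LemInterp} with
\begin{equation*}
\lambda=\min\Big\{\frac13,\ \frac{\sqrt{\beta}}{C_1K^2\gamma}\Big\},\qquad D=\lambda aa^T,\qquad\delta=\lambda\gamma,\qquad s=C_1K^3\delta.
\end{equation*}
Then $\D^2W$ is $1$-Lipschitz and everywhere within $\lambda/2$ of $\lambda aa^T$. On $X$, we have $\|\D W\|_2\le(C_1K^2\gamma\lambda)^2\le\min\{\beta,\frac1{36}\}$. Let $f^\pm=\frac12\|\theta\|_2^2\pm W$. These functions satisfy the curvature bounds defining $\cF$, and their minimizers have norm at most $2\|\D W(0)\|_2\le1$. Their Hessians at the origin differ by at least $\lambda$, as required.

If instead $C_1K^2\gamma>\frac12$, then $\sqrt{p}/K^{5/2}\le C$. Apply Lemma~\ref{LemHide} with $T=1$, a unit vector $b_1$, its parameter $\gamma$ equal to $1$, and $\lambda=c\min\{1,\sqrt{\beta}\}$. Parts (ii) and (iii) give $\|\D q\|_2\le\beta$ everywhere, so $f^\pm=\frac12\|\theta\|_2^2\pm q$ satisfy~\eqref{EqnPair}. \qed

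%%%%%

\section{Proofs about Newton's Method}

\subsection{Proof of Proposition~\ref{PropNewton}}
\label{AppNewtonUpper}

Write $d_t=\|\theta_t-\theta^*\|_2$. Since $\|\D^2f-I\|_2\le\frac12$, a step with $H_t=I$ satisfies
\begin{equation}
\label{EqnGD}
d_{t+1}\le d_t/2+\beta.
\end{equation}
Thus, $d_4\le\frac1{16}+2\beta\le\frac1{12}$. For $t\ge4$, we have $\|H_t^{-1}\|_2\le4$ and
\begin{equation*}
\|H_t(\theta_t-\theta^*)-g(\theta_t)\|_2\le\|\D^2f(\theta_t)(\theta_t-\theta^*)-\D f(\theta_t)\|_2+\eta d_t+\beta\le\frac{d_t^2}{2}+\eta d_t+\beta,
\end{equation*}
which proves inequality~\eqref{EqnRecursion}.

It follows that $6d_t\le u_t$, where $u_4=\frac12$ and $u_{t+1}=\max\{u_t^2,\,12\eta u_t,\,72\beta\}$. This sequence is nonincreasing and bounded below by $72\beta$. The maximum can therefore equal its first entry at most $\log_2\log_2(1/\beta)$ times, and its second entry at most $\log(1/\beta)/\log(1/(12\eta))$ times. Once it equals the third entry, the sequence stays at $72\beta$. \qed

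\subsection{Proof of Theorem~\ref{ThmRounds}}
\label{AppNewtonLower}

\paragraph{Part (a)} Let $a_1,\dots,a_{T+1}$ be a uniformly random orthonormal system. We may assume that $a_{T+1}$ has been multiplied by an independent uniform sign $\omega$. Set $b_j=(a_j-a_{j+1})/2$ for $1\le j\le T$. In this system, $B=\sum_jb_jb_j^T$ is one quarter of the Laplacian of a path, so $B\preceq I$. Apply Lemma~\ref{LemHide} with $\gamma=\min\{1,C\sqrt{(\log N)/p}\}$ and $\lambda=c\Lambda$, and define
\begin{equation*}
f=\tfrac12\|\theta\|_2^2-ra_1^T\theta+q,\qquad\ftil_t=\tfrac12\|\theta\|_2^2-ra_1^T\theta+\sum_{j<t}\qtil_j,\qquad\ftil=\ftil_{T+1}.
\end{equation*}
For small enough $c$, the function $f$ satisfies the Hessian conditions defining $\cF$, we have $r\le1$, and $\D\ftil$ is $\beta$-accurate.

The vector $r(I+\lambda B)^{-1}a_1$ has norm at most $r$, so it equals $\theta^*$ by Lemma~\ref{LemHide}(i). On the span of the $a_j$'s, the matrix $I+\lambda B$ is tridiagonal with off-diagonal entries $-\lambda/4$. Its determinant is at most $2^T$, since $B$ has rank $T$. By Cramer's rule,
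\begin{equation*}
a_{T+1}^T\theta^*=\frac{r(\lambda/4)^T}{\det(I+\lambda B)}\ge r(\lambda/8)^T.
\end{equation*}
Changing $\omega$ reflects $\theta^*$ in the hyperplane orthogonal to $a_{T+1}$, so it moves $\theta^*$ by at least $2r(\lambda/8)^T$.

Consider the \emph{ideal run}, in which round $t$ is answered by $\D\ftil_t$. Since $\ftil_t$ depends only on $a_1,\dots,a_t$, the queries of round $t$ depend only on $a_1,\dots,a_{t-1}$ and the algorithm's randomness. Given these, each $a_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. We apply inequality~\eqref{EqnCap} and a union bound over at most $N(T+1)\le N^2$ pairs. With probability at least $0.99$, for every $t$, every query $\theta$ of round $t$ satisfies $|a_j^T\theta|\le\gamma\|\theta\|_2$ for all $j\ge t$.

On this event, Lemma~\ref{LemHide}(iii) gives $\D\ftil=\D\ftil_t$ at the queries of round $t$, so the actual run coincides with the ideal one. Neither the event nor the ideal run involves $\omega$. The sign argument gives an error of at least $r(\lambda/8)^T\ge(\lambda/8)^{T+1}$.

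\paragraph{Part (b)} We may assume that the algorithm never repeats a query. Let $K$ and $\gamma$ be as in equation~\eqref{EqnKGamma}. The hypothesis on $T$ ensures that $C_1TK^2\gamma\le\frac1{120}$. Set
\begin{equation*}
\lambda=\min\Big\{\frac1{40},\ \frac{\sqrt{\beta}}{2C_1TK^2\gamma}\Big\}\asymp\Lambda,\qquad\delta=2\lambda\gamma,\qquad s=C_1TK^3\delta,\qquad\beta_0=\frac1{40}\Big(\frac\lambda4\Big)^T.
\end{equation*}
It suffices to force an error of $\beta_0$. If $\beta\ge\beta_0$, the oracle $\theta\mapsto\theta$ is accurate for both of the functions $\frac12\|\theta\pm\beta_0e_1\|_2^2$, and we are done. Assume from now on that $\beta<\beta_0$.

We construct functions $f_1,\dots,f_{T+1}$, with minimizers $\theta_1^*,\dots,\theta_{T+1}^*$, as the algorithm runs. Set $\theta_0^*=0$. For $t=1,\dots,T+1$, proceed as follows, treating round $T+1$ as empty:
\begin{enumerate}
\item Let $X_t$ consist of the queries of rounds $1,\dots,t$ and the points $\theta_0^*,\dots,\theta_{t-1}^*$. Note that $|X_t|\le2N$.
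\item Choose a unit vector $a_t$ that is orthogonal to $a_1,\dots,a_{t-1}$ and hidden from $X_t$.
\item If $t=1$, let $f_1=\frac12\|\theta-a_1/4\|_2^2$. Otherwise, let $f_t=f_{t-1}+W_{t-1}$, where $W_{t-1}$ is given by Lemma~\ref{LemInterp} for the set $X_{t-1}$ and the matrix $D_{t-1}=\lambda(a_{t-1}a_t^T+a_ta_{t-1}^T)$.
\item Answer round $t$ with $\D f_t$.
\end{enumerate}
The lemma applies with the stated $\delta$, because $a_{t-1}$ and $a_t$ are both hidden from $X_{t-1}$. By the choice of parameters, each $\D^2W_t$ is $(1/T)$-Lipschitz, and
\begin{equation}
\label{EqnWt}
\|\D W_t\|_2\le\frac{\beta}{T}\ \text{ on }X_t,\qquad\|\D^2W_t-D_t\|_2\le\frac{\lambda}{60T}\ \text{ everywhere}.
\end{equation}

Let $f^\pm=f_T\pm W_T$. Any signed partial sum of the $D_t$'s has norm at most $2\lambda$. Hence, the Hessians of all the $f_t$'s and of $f^\pm$ are $1$-Lipschitz and within $3\lambda$ of $I$. The difference $f^\pm-f_t$ is a signed sum of the functions $W_j$ with $j\ge t$, and $X_t\subseteq X_j$ for these $j$. By~\eqref{EqnWt}, all answers are therefore $\beta$-accurate for both $f^+$ and $f^-$. We extend them to oracles by using the exact gradient elsewhere.

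It remains to separate the two minimizers. Let $\Delta_t=\theta_t^*-\theta_{t-1}^*$. We show by induction that
\begin{equation}
\label{EqnInduct}
|a_t^T\Delta_t|\ge\tfrac12\|\Delta_t\|_2\qquad\text{and}\qquad\lambda\|\Delta_t\|_2\ge(\lambda/4)^t.
\end{equation}
This holds for $\Delta_1=a_1/4$. Suppose it holds for some $t\le T$, and set $\mu=\lambda a_t^T\Delta_t$. We have $\theta_{t-1}^*\in X_t$. We also have $|a_{t+1}^T\Delta_t|\le\gamma\|\Delta_t\|_2$, because $a_{t+1}$ is hidden from $X_{t+1}$. Integrating $\D^2W_t$ from $\theta_{t-1}^*$ to $\theta_t^*$ and using~\eqref{EqnWt} gives
\begin{equation*}
\|\D W_t(\theta_t^*)-\mu a_{t+1}\|_2\le\beta+\Big(\gamma+\frac1{60}\Big)\lambda\|\Delta_t\|_2\le\frac{\lambda\|\Delta_t\|_2}{20}\le\frac{|\mu|}{10},
\end{equation*}
where we used $\gamma\le\frac1{120}$ and $\beta<\beta_0\le\lambda\|\Delta_t\|_2/40$.

Since $\D f_{t+1}(\theta_t^*)=\D W_t(\theta_t^*)$, we have $\Delta_{t+1}=-\bar H^{-1}\D W_t(\theta_t^*)$, where $\bar H$ is an average of Hessians of $f_{t+1}$. As $\|\bar H^{-1}-I\|_2\le\frac{3\lambda}{1-3\lambda}\le\frac1{11}$, we conclude that
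\begin{equation}
\label{EqnStep}
\|\Delta_{t+1}+\mu a_{t+1}\|_2\le|\mu|/5.
\end{equation}
Thus, $\frac45|\mu|\le|a_{t+1}^T\Delta_{t+1}|\le\|\Delta_{t+1}\|_2\le\frac65|\mu|$. Since $|\mu|\ge\lambda\|\Delta_t\|_2/2$, this proves~\eqref{EqnInduct} for $t+1$.

At $t=T$, the same computation for $f^-$ gives inequality~\eqref{EqnStep} with $\mu$ replaced by $-\mu$. The minimizers of $f^+$ and $f^-$ are therefore at least $\frac85|\mu|\ge\frac45(\lambda/4)^T\ge2\beta_0$ apart. Both lie in the unit ball, since $\|\Delta_{t+1}\|_2\le\frac65\lambda\|\Delta_t\|_2$ at every step. The algorithm has the same output on both instances, so it errs by at least $\beta_0$ on one of them.

\paragraph{Part (c)} Let $c_0$ be a small constant, and set $r_0=c_0$ and $r_t=c_0r_{t-1}^2$. Let $a_1,\dots,a_{T+1}$ be independent uniform unit vectors, where the last again carries a sign $\omega$. Define $x_0=0$, $x_t=x_{t-1}+8r_ta_t$, and
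\begin{equation*}
\psi_t(\theta)=8r_t\,a_t^T(\theta-x_{t-1})\,\chi\Big(\frac{\|\theta-x_{t-1}\|_2}{r_{t-1}}\Big),\qquad f_t=\tfrac12\|\theta\|_2^2-\sum_{j\le t}\psi_j,\qquad f=f_{T+1}.
\end{equation*}
We have $|\partial^2\psi_t|\le Cc_0r_{t-1}$ and $|\partial^3\psi_t|\le Cc_0$. The function $\psi_t$ is affine on the ball of radius $r_{t-1}$ around $x_{t-1}$. Since $10r_t\le r_{t-1}$, this ball contains the ball of radius $2r_t$ around $x_t$, which in turn contains the supports of all later $\psi_j$'s. At any point, at most one $\psi_t$ therefore has a nonzero second or third derivative. Near $x_{T+1}$, we have $\D f(\theta)=\theta-x_{T+1}$. Hence, $f\in\cF$ and $\theta^*=x_{T+1}$ when $c_0$ is small.

In the ideal run, answer round $t$ with $\D f_t$. This agrees with $\D f$ unless a query of round $t$ is within $2r_t$ of $x_t$. For a given query, this requires $a_t$ to lie in a ball of radius $\frac14$ that is independent of $a_t$. The intersection of such a ball with the sphere lies in a cap $\{a:a^Tv\ge\frac78\}$ with $\|v\|_2=1$, which has probability at most $2e^{-p/3}$. The actual and ideal runs thus coincide with probability at least $1-2Ne^{-p/3}\ge0.99$, on an event not involving $a_{T+1}$. The sign argument gives an error of at least $8r_{T+1}\ge(c_0^4)^{2^T}$. \qed

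\subsection{Proof of Corollary~\ref{CorRounds}}

By inequality~\eqref{EqnGD}, gradient descent reaches the target deterministically in $O(\log(1/\eps))$ rounds, for every $\nu$. Theorem~\ref{ThmUpper} with $k=1$ gives $\eta=Cp^{(1-\nu)/4}$ in the randomized case and $\eta=Cp^{(2-\nu)/4}$ in the deterministic case. Above the respective thresholds, the ratio $\log(1/\beta)/\log(1/(12\eta))$ is bounded. Proposition~\ref{PropNewton} then gives $\log_2\log(1/\eps)+O(1)$ rounds, with $O(p\log\log p)\le p^b$ queries.

For the lower bounds, it suffices to treat the weaker target $\eps^{1/4}$, and we may assume $T=O(\log p)$. Theorem~\ref{ThmRounds}(c) forces $c^{2^T}\le\eps^{1/4}$, so $T\ge\log_2\log(1/\eps)-O(1)$. Below the respective thresholds, parts (a) and (b) apply with $\Lambda=1$ for large $p$. They force $c^{T+1}\le\eps^{1/4}$, so $T=\Omega(\log(1/\eps))$. \qed

%%%%%

\section{Proofs about Huber Contamination}
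\label{AppHuber}

\subsection{Proof of Lemma~\ref{LemNash}}

Let $\psi=(f-\ftil)/(2\beta)$, so that $\|\D\psi\|_2\le\frac12$. Then $I-\D\psi\D\psi^T$ is a smooth Riemannian metric on $\R^p$. By Nash's theorem~\cite{nash}, every such metric is induced by a smooth map into a Euclidean space. In other words, there exist $d$ and a smooth $\Psi:\R^p\to\R^d$ whose Jacobian $J_\Psi$ satisfies
\begin{equation*}
J_\Psi(\theta)^TJ_\Psi(\theta)+\D\psi(\theta)\D\psi(\theta)^T=I\qquad\text{for all }\theta.
\end{equation*}
Let $S\sim N(0,1)$, $Z\sim N(0,I_d)$, and $\xi\sim\mathrm{Bernoulli}(2\eps)$ be independent. The random function $G=S\psi+Z^T\Psi$ then satisfies $\D G(\theta)\sim N(0,I)$ for every $\theta$. Define
\begin{equation*}
z=\ftil+\sigma\xi G,\qquad\sigma=\frac{\sqrt{2\pi}\,(1-\eps)\beta}{\eps}.
\end{equation*}
The gradient of $z$ has the required distribution at every point.

The event $\{\xi=1,\ S<0\}$ has probability $\eps$. Let $Q$ be the distribution of $z$ given this event, and let $P$ be its distribution given the complement. Then $z\sim(1-\eps)P+\eps Q$, and
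\begin{equation*}
\E_P[z]=\ftil+\sigma\cdot\frac{\eps}{1-\eps}\sqrt{\frac2\pi}\,\psi=\ftil+2\beta\psi=f.
\end{equation*}
The same calculation gives $\E_P[\D z]=\D f$. Finally, for a unit vector $v$,
\begin{equation*}
\mathrm{Var}_P\big(v^T\D z(\theta)\big)\le\frac{\E\big[(\sigma\xi\,v^T\D G(\theta))^2\big]}{1-\eps}=\frac{2\eps\sigma^2}{1-\eps}\le\frac{4\pi\beta^2}{\eps}=\frac\pi4.
\end{equation*}
Hence, $P\in\cP$. \qed

\subsection{Proof of Theorem~\ref{ThmHuber}}

We begin with the lower bounds. Given a sample-splitting algorithm, form an oracle algorithm as follows: whenever the former requests $\D z_i(\theta_i)$, query $g(\theta_i)$ and add an independent draw from $(1-2\eps)\delta_0+2\eps N(0,\sigma^2I)$. This uses $n$ queries and the same number of rounds. Each sample $z_i$ is independent of the observations that determine $\theta_i$. By Lemma~\ref{LemNash}, on any conservative instance with $\beta=\sqrt{\eps}/4$, the output therefore has the same distribution as that of the original algorithm under the corresponding pair $(P,Q)$. Theorems~\ref{ThmRand} and~\ref{ThmRounds} now give the lower bound in (a) and part (c), with the factor $\frac14$ absorbed into $c$.

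For part (b), let $X$ be the given set, and take $f^\pm$ as in~\eqref{EqnPair} with $\beta=c\sqrt{\eps}$. Define
\begin{equation*}
\varphi^\pm(\theta)=\sum_{x\in X}\big(\D f^\pm(x)-x\big)^T(\theta-x)\,\chi\Big(\frac{\|\theta-x\|_2}{\rho}\Big),
\end{equation*}
with $\rho$ so small that the summands have disjoint supports. Then $\|\D\varphi^\pm\|_2\le C\beta\le\sqrt{\eps}/4$ everywhere, and $\ftil^\pm=f^\pm-\varphi^\pm$ satisfies $\D\ftil^\pm(x)=x$ on $X$. By Lemma~\ref{LemNash}, the observations have the same distribution in the two resulting models. In one of them, the error is at least half the distance between the two Hessians with probability at least $\frac12$.

For the upper bounds in (a), run Algorithm~\ref{AlgHess} and answer each query by applying Lemma~\ref{LemMean} to $\lceil p/\eps\rceil\le2p/\eps$ fresh gradients. With $k=1$, this takes polynomial time and at most $4p^2/\eps$ samples, and the error is at most $C(\eps p)^{1/4}$ with probability at least $1-(4p+1)e^{-p}$.

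If $(p^2/\eps)^2\le n\le e^{p/2}$, take $k=\lfloor\log_5(\sqrt{n}/4)\rfloor$, so that $1\le k\le p$ and $k\asymp\log n$. There are at most $p\sqrt{n}/2$ queries, which use at most $\sqrt{n}\,p^2/\eps\le n$ samples. With probability at least $1-(2n+1)e^{-p}\ge\frac34$, all answers are $C\sqrt{\eps}$-accurate and the bound of Theorem~\ref{ThmUpper}(a) holds. The error is then at most $C(\eps p/\log n)^{1/4}$. If this quantity exceeds $\frac12$, we output $I$ instead. \qed

%%%%%

\end{document}
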